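# When does a wild bootstrap logrank test certify superiority? Exact sizes under stochastic ordering

Claude

*Autonomous unpublished manuscript*

**Abstract.** One-sided weighted logrank tests and their multi-direction wild bootstrap versions are calibrated at equal survival distributions, but a rejection is read as superiority. We determine how often they can reject when the new treatment is nowhere better, allowing arbitrary and unequal censoring. The starting point is an exact representation of every weighted logrank statistic as an integrated difference of Kaplan–Meier curves. The statistic has the right sign in all finite samples, pathwise and in expectation, if and only if $(1-x)w(x)$ is nonincreasing. This condition does not guarantee the level. We compute the exact asymptotic size of the classical test and of the wild bootstrap test for every weight $w$. For the usual modestly weighted logrank test at nominal level 2.5%, the two sizes are 4.5% and 8.3%. A rescaled wild bootstrap restores the level for every finite family of such weights, with no loss of local power.

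## 1 Introduction

A trial that claims superior survival should rarely do so for a treatment whose survival curve lies nowhere above that of the control. The relevant hypothesis is therefore a stochastic ordering, often called the strong null hypothesis.

Building on Behnen and Neuhaus (1991) and Brendel et al. (2014), Ditzhaus and Pauly (2018) test for superiority by projecting several weighted logrank statistics onto a cone, with critical values from a wild bootstrap. Two limiting covariance matrices occur in their proof, one for the studentization and one for the bootstrap. These agree when the survival distributions are equal, and the test is then asymptotically exact. We ask what the size of the test is on the whole strong null hypothesis, where the matrices can differ.

The following is known.

1. Weights that stress late times can favour a uniformly inferior treatment (Fleming and Harrington, 1991; Freidlin and Korn, 2019). Monotonicity conditions against this belong to the classical consistency theory; see Gill (1980) and Gu, Lai and Lan (1991).
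2. Using the score representation of Letón and Zuluaga (2001), Magirr and Burman (2019) introduced modestly weighted logrank tests, whose scores are nonincreasing. Their argument for strong error control, which they describe as heuristic, is a coupling for the permutation test under equal censoring.
3. In practice these tests are studentized by the usual logrank variance estimator. In this form they are held to keep their level on the strong null (Magirr, 2021, Section 5.4), and simulations have supported this (Magirr and Öhrn, 2024).

We show that the claim in the third point is false, and we compute by how much. On the boundary of the strong null the correct covariance is twice the studentization matrix minus the bootstrap matrix. The wild bootstrap thus makes exactly twice the variance error of the classical test. This leads to an exact size formula for every weight and to a corrected bootstrap (Section 4). Both rest on finite-sample results that hold under any censoring (Section 3). The monotonicity condition itself is not new. To our knowledge, the finite-sample results, the covariance identity, the size formulas and the correction are.

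Section 2 fixes the set-up and Section 5 gives examples. The appendix contains all proofs.

## 2 Two-sample survival set-up

Group $j=1,2$ consists of $n_j$ subjects with survival times $T_{j,i}\sim F_j$ and censoring times $C_{j,i}\sim G_j$. All times are independent, nonnegative and continuously distributed. Put $n=n_1+n_2$, $S_j=1-F_j$ and $A_j=-\log S_j$. Group 2 receives the new treatment, and we consider
$$H_\le:\{F_1\le F_2\}\qquad\text{and}\qquad K_\ge:\{F_1\ge F_2,\ F_1\ne F_2\}.$$
The hypothesis $H_=:\{F_1=F_2\}$ is a subset of $H_\le$.

Let $N_{j,i}$ count the observed death of subject $(j,i)$, let $N_j=\sum_iN_{j,i}$, and let $Y_j(t)$ be the number at risk just before $t$. Put $N=N_1+N_2$, $Y=Y_1+Y_2$, $\hat p=Y_1/Y$ and $\hat q=Y_2/Y$. The group-specific and pooled Kaplan–Meier estimators are $\hat F_j=1-\hat S_j$ and $\hat F=1-\hat S$. A subscript "$-$" denotes a left limit.

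The class $\mathcal W$ consists of the continuous functions $w:[0,1]\to[0,\infty)$ of bounded variation with $w\not\equiv0$. We write $\|w\|$ for the supremum norm. Fix $\alpha\in(0,1/2)$ and weights $\mathbf w=(w_1,\dots,w_m)^T$ in $\mathcal W$ that are linearly independent on every interval $[0,\varepsilon]$. Define
$$T_n(w)=\frac1{\sqrt n}\int w(\hat F_-)\,(\hat q\,dN_1-\hat p\,dN_2),\qquad \hat\Sigma_n=\frac1n\int \mathbf w\mathbf w^T(\hat F_-)\,\hat p\hat q\,dN,$$
and $\mathbf T_n=(T_n(w_r))_{r\le m}$. The projection statistic is
$$Q_n=f(\mathbf T_n,\hat\Sigma_n),\qquad f(\mathbf x,\mathbf B)=\sup_{\beta\in[0,\infty)^m}\{2\beta^T\mathbf x-\beta^T\mathbf B\beta\}.$$
Whenever $\hat\Sigma_n$ is invertible, this is the statistic of Ditzhaus and Pauly (2018).

Let $\xi_{j,i}$ be i.i.d. multipliers, independent of the data, with mean 0, variance 1 and finite fourth moment. Replacing $N_{j,i}$ by $\xi_{j,i}N_{j,i}$ in the integrator of $\mathbf T_n$, and by $\xi_{j,i}^2N_{j,i}$ in that of $\hat\Sigma_n$, gives $\mathbf T_n^\xi$ and $\hat\Sigma_n^\xi$. The **wild bootstrap test** $\phi_n^\xi$ rejects if $Q_n$ exceeds the conditional $(1-\alpha)$-quantile of $f(\mathbf T_n^\xi,\hat\Sigma_n^\xi)$. For $m=1$ we also study the **classical test** $\phi_n=\mathbf 1\{T_n(w)>z_{1-\alpha}\hat\Sigma_n^{1/2}\}$.

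A *design* is a tuple $P=(\kappa,F_1,F_2,G_1,G_2)$, where $\kappa_1=\kappa$ and $\kappa_2=1-\kappa$ are the group proportions. Put
$$c_j=\kappa_j(1-G_j),\quad y_j=c_jS_j,\quad y=y_1+y_2,\quad p=\frac{y_1}y,\quad q=\frac{y_2}y,\quad \psi=\frac{c_1c_2}{c_1+c_2}.$$
Let $\tau=\sup\{t:y_1(t)y_2(t)>0\}$. On $[0,\tau)$ the pooled Kaplan–Meier estimator has the limit
$$S(t)=1-F(t)=\exp\Big(-\int_0^t(p\,dA_1+q\,dA_2)\Big).$$
With integrals over $[0,\tau)$, define
$$\begin{aligned}
\mu(w)&=\int w(F)\frac{y_1y_2}{y}\,(dA_1-dA_2), & \Sigma&=\int\mathbf w\mathbf w^T(F)\,pq\,(y_1dA_1+y_2dA_2),\\
\Gamma&=\int\mathbf w\mathbf w^T(F)\,\psi\,dF, & \Omega&=\int\mathbf w\mathbf w^T(F)\,(q^2y_1dA_1+p^2y_2dA_2).
\end{aligned}$$
Here $\mu(w)$ is the limit of $T_n(w)/\sqrt n$, $\Sigma$ is the limit of $\hat\Sigma_n$, and $\Omega$ is the limiting bootstrap covariance.

A sequence of designs $P_n$ with $\kappa=n_1/n$ is *regular* if the smallest eigenvalue of $\Sigma(P_n)$ stays away from zero. The distributions may change with $n$. A *fixed design* means fixed $F_j,G_j$ with $F(\tau-)>0$ and $n_1/n\to\kappa\in(0,1)$. Fixed designs are regular by the linear independence of the weights. The *asymptotic size* of a test sequence is
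$$\operatorname{size}(\varphi_n)=\sup\Big\{\limsup_{n\to\infty}E_{P_n}(\varphi_n):\ (P_n)\text{ regular},\ P_n\in H_\le\Big\}.$$

## 3 Finite-sample properties

Put $a_w(x)=(1-x)w(x)$. We call $w$ **modest** if $a_w$ is nonincreasing. We call it **strictly modest** if, in addition, $a_w$ is not equal to a positive constant on any interval. The name follows Magirr and Burman (2019), since $w$ is modest exactly when its score function $w(x)-\int_0^xw(s)(1-s)^{-1}ds$ is nonincreasing. A modest weight has $w(0)>0$. Hence $x^r(1-x)^g$ with $r,g\ge0$ is modest only for $r=0$, and then it is strictly modest.

Let $\hat\tau$ be the last time at which $Y_1Y_2>0$. On $[0,\hat\tau]$ define
$$\hat\psi=\frac1n\Big(\frac{\hat S_{1-}}{Y_1}+\frac{\hat S_{2-}}{Y_2}\Big)^{-1},\qquad \hat k_w=a_w(\hat F_-)\Big(1-\frac1Y\Big)\hat\psi,$$
and set both to zero afterwards. Let $\hat\nu_w$ be the signed measure on $[0,\hat\tau]$ with $\hat\nu_w[t,\infty)=\hat k_w(t)$.

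**Theorem 1 (Kaplan–Meier representation).** *For every $w\in\mathcal W$ and every censored data set without ties,*
$$T_n(w)=\sqrt n\int_{[0,\hat\tau]}\frac{\hat F_1-\hat F_2}{1-\hat F}\,d\hat\nu_w .\tag{1}$$
*If $w$ is modest, then $\hat\nu_w$ is a nonnegative measure.*

Thus every weighted logrank statistic is exactly a weighted Kaplan–Meier statistic in the spirit of Pepe and Fleming (1989). Identity (1) also makes precise the heuristic of Magirr (2021) that a modestly weighted test averages milestone comparisons.

**Theorem 2 (Direction in finite samples).** *For $w\in\mathcal W$ the following are equivalent.*

*(i) The weight $w$ is modest.*

*(ii) For every data set without ties, $\hat F_1\le\hat F_2$ on $[0,\hat\tau]$ implies $T_n(w)\le0$.*

*(iii) For all $n_1,n_2$, all $G_1,G_2$ and all $F_1\le F_2$, we have $E\,T_n(w)\le0$.*

Statement (iii) needs an argument beyond (1), because $\hat\nu_w$ depends on the data.

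## 4 Asymptotics under stochastic ordering

### 4.1 The boundary of the hypothesis

**Theorem 3 (Covariance on the boundary).** *Let $w_1,\dots,w_m$ be modest and consider a fixed design in $H_\le$. Then $\mu(w_r)\le0$ for all $r$. If $J=\{r:\mu(w_r)=0\}$ is nonempty, the following hold for the coordinates in $J$.*

*(a) $\Gamma_J=2\Sigma_J-\Omega_J$.*

*(b) There are random vectors $\mathbf Z_n\to N(\mathbf 0,\Gamma_J)$ in distribution such that $\mathbf T_{n,J}\le\mathbf Z_n$ componentwise.*

The appendix proves this along converging sequences of designs as well. As a first consequence, the two extreme errors of the projection test are governed by the position of the cone $\mathcal C=\{\beta^T\mathbf w:\beta\ge0,\ \beta\ne0\}$ relative to the modest weights.

**Theorem 4 (Fixed designs).**

*(a) There is a fixed design in $H_\le$ with $E(\phi_n^\xi)\to1$ if and only if some weight in $\mathcal C$ is not modest.*

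*(b) There is a fixed design in $K_\ge$ with $E(\phi_n^\xi)\to0$ if and only if no weight in $\mathcal C$ is modest.*

*(c) Suppose $a_w$ is strictly decreasing on $[0,1]$ for some $w\in\mathcal C$. Then $E(\phi_n^\xi)\to1$ for every fixed design in $K_\ge$ with $F_1(t)>F_2(t)$ for some $t<\tau$.*

*The designs in (a) and (b) can be chosen uncensored and with any $\kappa$.*

### 4.2 Exact sizes

For a modest weight define
$$\rho(w)=\sup\ \frac{\displaystyle\sum_{i=1}^l\frac{x_i'-x_i}{1-x_i}\int_{x_i}^{x_i'}w^2(s)\,ds}{\displaystyle\int_0^{x_l'}w^2(s)\,ds}\ \in[0,1].\tag{2}$$
The supremum is over all finite families $0\le x_1<x_1'\le x_2<\dots<x_l'<1$ such that $a_w$ is constant on each $[x_i,x_i']$, with $\sup\emptyset=0$. So $\rho(w)=0$ exactly for strictly modest weights. If $a_w$ is constant on $[0,x_0]$ and strictly decreasing afterwards, then $\rho(w)=x_0$.

**Theorem 5 (Exact asymptotic size).** *Let $m=1$. If $w$ is not modest, both $\phi_n$ and $\phi_n^\xi$ have asymptotic size 1. If $w$ is modest, then*
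$$\operatorname{size}(\phi_n)=1-\Phi\Big(z_{1-\alpha}\sqrt{1-\rho(w)/2}\Big),\qquad \operatorname{size}(\phi_n^\xi)=1-\Phi\Big(z_{1-\alpha}\sqrt{1-\rho(w)}\Big).$$
*Both suprema are approached by fixed designs with equal censoring. In particular, either test has asymptotic size $\alpha$ if and only if $w$ is strictly modest.*

The second formula holds for all multiplier distributions, so a different choice of multipliers cannot remove the excess.

### 4.3 A corrected wild bootstrap

Theorem 3 shows that the bootstrap should reproduce $\Gamma$ instead of $\Omega$. We therefore rescale the contribution of each death:
$$\mathbf T_n^*=\sum_{j,i}\xi_{j,i}\int\mathbf w(\hat F_-)\Big(\frac{\hat\psi\,\hat S_-}{Y}\Big)^{1/2}dN_{j,i}.$$
The conditional covariance of this vector is $\hat\Gamma_n=\int\mathbf w\mathbf w^T(\hat F_-)\hat\psi\,d\hat F$. The test $\phi_n^*$ rejects if the unchanged statistic $Q_n$ exceeds the conditional $(1-\alpha)$-quantile of $f(\mathbf T_n^*,\hat\Sigma_n)$.

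**Theorem 6 (Validity for any number of directions).** *Let $w_1,\dots,w_m$ be modest.*

*(a) $\operatorname{size}(\phi_n^*)=\alpha$.*

*(b) If all $w_r$ are strictly modest, then also $\operatorname{size}(\phi_n^\xi)=\alpha$.*

*(c) Under fixed designs in $H_=$, and under alternatives contiguous to them, $E|\phi_n^*-\phi_n^\xi|\to0$. Moreover, $\phi_n^*$ is consistent for every fixed design with $\mu(w_r)>0$ for some $r$.*

By (c), the local power and the asymptotic admissibility proved by Ditzhaus and Pauly (2018) carry over to $\phi_n^*$.

## 5 Numerical examples

**The default weights.** Ditzhaus and Pauly (2018) recommend $1$, $(1-x)^4$ and $x^4$. Take equal group sizes, no censoring, and
$$F_1(t)=t-\tfrac12t(1-t)^2,\qquad F_2(t)=t+\tfrac12t(1-t)^2\qquad(0\le t\le1).$$
Group 2 is worse at every $t\in(0,1)$. Yet formula (6) below gives $\mu(x^4)=1/280$, so the test declares group 2 superior with probability tending to one.

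With the groups interchanged, the strictly positive weight $x^4+1/20$ has negative drift. Hence positivity of a weight does not ensure consistency on $K_\ge$, contrary to a remark after their Theorem 2. Their default test is nevertheless consistent, by Theorem 4(c) with $w\equiv1$.

**Modest late weights.** The usual modestly weighted test uses $w_{\rm MW}(x)=1/\max(1-x,1/2)$. A closer substitute for $x^4$ is
$$w^\circ(x)=\frac{0.1\cdot0.9^4}{1-x}\quad(x\le0.9),\qquad w^\circ(x)=x^4\quad(x>0.9).$$
Without censoring, its Pitman efficiency in the direction $x^4$ is $(\int w^\circ x^4)^2/(\int (w^{\circ})^2\int x^8)\approx0.96$. Table 1 evaluates Theorems 5 and 6 for these weights.

*Table 1. Asymptotic sizes on $H_\le$ in %, at nominal level 2.5% (in brackets: 5%).*

| weight | $\rho$ | classical | wild bootstrap | corrected bootstrap |
|---|---|---|---|---|
| $1$ or $(1-x)^4$ | 0 | 2.5 (5) | 2.5 (5) | 2.5 (5) |
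| $w_{\rm MW}$ | 0.5 | 4.5 (7.7) | 8.3 (12.2) | 2.5 (5) |
| $w^\circ$ | 0.9 | 7.3 (11.1) | 26.8 (30.1) | 2.5 (5) |
| $x^4$ | not modest | 100 | 100 | not applicable |

The least favourable designs are extreme. The new treatment does early harm, the control curve then catches up completely, and the control group dominates the risk sets. With equal group sizes and censoring only at the end of the study, the same construction for $w_{\rm MW}$ approaches $\Sigma/\Gamma=26/27$ and $\Omega/\Gamma=25/27$. The rejection rates at nominal level 2.5% are then about 2.7% and 3.0%. An excess of this size is easy to miss in simulations.

## 6 Discussion and Outlook

A weighted logrank test certifies superiority only if both its drift and its variance are controlled on $H_\le$. Modesty is exactly the condition on the drift, at every sample size and under any censoring. Strict modesty is exactly the condition under which the usual variance estimator, or the usual wild bootstrap, suffices for a single weight. The modest weights designed for delayed effects lie between these two classes. For them the corrected bootstrap is valid, and it can be used with the directions $1$, $(1-x)^4$ and $w^\circ$, for example.

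We have not determined the exact size of the uncorrected test for $m\ge2$ when the weights are modest but not all strictly modest. Our size results are asymptotic, and the small-sample accuracy of $\phi_n^*$ remains to be studied.

## References

Andersen, P. K., Borgan, Ø., Gill, R. D. and Keiding, N. (1993). *Statistical Models Based on Counting Processes.* Springer.

Behnen, K. and Neuhaus, G. (1991). Likelihood ratio rank tests for the two-sample problem with randomly censored data. *Kybernetika* 27(2).

Brendel, M., Janssen, A., Mayer, C.-D. and Pauly, M. (2014). Weighted logrank permutation tests for randomly right censored life science data. *Scand. J. Statist.* 41, 742–761.

Ditzhaus, M. and Pauly, M. (2018). Wild bootstrap logrank tests with broader power functions for testing superiority. arXiv:1808.05627.

Fleming, T. R. and Harrington, D. P. (1991). *Counting Processes and Survival Analysis.* Wiley.

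Freidlin, B. and Korn, E. L. (2019). Methods for accommodating nonproportional hazards in clinical trials: ready for the primary analysis? *J. Clin. Oncol.* 37, 3455–3459.

Gill, R. D. (1980). *Censoring and Stochastic Integrals.* Mathematical Centre Tracts 124.

Gu, M. G., Lai, T. L. and Lan, K. K. G. (1991). Rank tests based on censored data and their sequential analogues. *Amer. J. Math. Management Sci.* 11, 147–176.

Letón, E. and Zuluaga, P. (2001). Equivalence between score and weighted tests for survival curves. *Comm. Statist. Theory Methods* 30, 591–608.

Magirr, D. (2021). Non-proportional hazards in immuno-oncology: is an old perspective needed? *Pharm. Stat.* 20, 512–527. Section numbers refer to arXiv:2007.04767.

Magirr, D. and Burman, C.-F. (2019). Modestly weighted logrank tests. *Stat. Med.* 38, 3782–3790.

Magirr, D. and Öhrn, F. (2024). Robust modestly weighted log-rank tests. arXiv:2412.14942.

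Pepe, M. S. and Fleming, T. R. (1989). Weighted Kaplan–Meier statistics: a class of distance tests for censored survival data. *Biometrics* 45, 497–507.

## A The Proofs

### A.1 Preliminaries

**Time scale.** The map $t\mapsto-\log\{y_1(t)y_2(t)/(\kappa_1\kappa_2)\}$ is continuous and nondecreasing from $[0,\tau)$ onto $[0,\infty)$. Apply it to the data, sending observations beyond $\tau$ to $\infty$. Almost surely this changes none of our tests, and it preserves $\mu,\Sigma,\Omega,\Gamma$.

Except in explicit examples, we may therefore assume that $F_j$ and $G_j$, now possibly defective, have hazard rates $\lambda_j$ and $\gamma_j$ with $\lambda_1+\lambda_2+\gamma_1+\gamma_2=1$. With $K=Y_1Y_2/Y$ and $g=y_1y_2/y$, we then have
$$g(t)\le\min\{y_1(t),y_2(t)\}\le e^{-t/2},\qquad E\,K(t)\le ne^{-t/2}.\tag{3}$$
The processes $M_j=N_j-\int_0^\cdot Y_j\lambda_j\,dt$ are orthogonal martingales.

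**Converging designs.** All four cumulative hazards are now 1-Lipschitz. By the Arzelà–Ascoli theorem, every sequence of designs has a subsequence along which they converge locally uniformly and $\kappa$ converges. We write $P_n\to P$. Population quantities with index $n$ refer to $P_n$, and those without it refer to $P$.

The hypothesis $H_\le$ is closed under this convergence. A limit of a regular sequence has $\kappa\in(0,1)$, because $\Sigma_{rr}\le\|w_r\|^2\int g\,dt\le2\|w_r\|^2\sqrt{\kappa_1\kappa_2}$. To bound an asymptotic size, it thus suffices to treat converging regular sequences.

**Lemma 1.** *Let $P_n\to P$ with $\kappa\in(0,1)$. Then $\Sigma(P_n)\to\Sigma$. In probability, $T_n(w)/\sqrt n\to\mu(w)$, $\hat\Sigma_n\to\Sigma$, $\hat\Sigma_n^\xi\to\Sigma$, and the conditional law of $\mathbf T_n^\xi$ converges to $N(\mathbf 0,\Omega)$.*

*Proof.* By the Dvoretzky–Kiefer–Wolfowitz inequality, $Y_j/n$ and $N_j/n$ converge uniformly on each $[0,u]$, where $y_1$ and $y_2$ are bounded away from zero. Hence the Kaplan–Meier estimators converge uniformly there, and all integrals restricted to $[0,u]$ converge. This includes the conditional covariance $n^{-1}\int\mathbf w\mathbf w^T(\hat F_-)(\hat q^2dN_1+\hat p^2dN_2)$ of $\mathbf T_n^\xi$. By (3), the integrals over $(u,\infty)$ have expected absolute value $O(e^{-u/2})$, uniformly in $n$.

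The coefficients of the multipliers in $\mathbf T_n^\xi$ are $O(n^{-1/2})$, so Lindeberg's condition holds. The entries of $\hat\Sigma_n^\xi-\hat\Sigma_n$ have conditional mean zero and variance $O(1/n)$. ∎

The measures defining $\Sigma,\Omega,\Gamma$ are mutually absolutely continuous. So all three matrices are positive definite for a limit of a regular sequence.

**The function $f$.** It is continuous at positive definite $\mathbf B$, nondecreasing and homogeneous of degree two in $\mathbf x$, and zero exactly for $\mathbf x\le0$. Moreover,
$$f(\mathbf x,\mathbf B)\ge f(\mathbf x_J,\mathbf B_J),\ \text{ with equality if $\mathbf B$ has nonnegative entries and $x_r\le0$ for $r\notin J$.}\tag{4}$$
Indeed, in the latter case setting $\beta_r=0$ for $r\notin J$ can only increase the objective.

Let $\mathbf Z$ be centred and nondegenerate normal. By homogeneity and polar coordinates, the distribution function of $f(\mathbf Z,\mathbf B)$ is continuous and strictly increasing on $(0,\infty)$, and it is at most $1/2$ at zero. Hence bootstrap quantiles converge whenever the bootstrap law converges to such a limit.

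### A.2 Proof of Theorem 1

Put $\hat D=(\hat S_2-\hat S_1)/\hat S$. At a death in group 1 at time $t\le\hat\tau$, we have $\hat S_1=\hat S_{1-}(1-1/Y_1)$ and $\hat S=\hat S_-(1-1/Y)>0$. Therefore
$$\hat S\,\Delta\hat D=\frac{\hat S_{1-}}{Y_1}+\frac{\hat S_{2-}-\hat S_{1-}}{Y}=\hat q\Big(\frac{\hat S_{1-}}{Y_1}+\frac{\hat S_{2-}}{Y_2}\Big)=\frac{\hat q}{n\hat\psi}.$$
By symmetry, $\hat S\,\Delta\hat D=-\hat p/(n\hat\psi)$ at a death in group 2. At each such death $\hat k_w=w(\hat F_-)\hat S\hat\psi$. Hence $T_n(w)=\sqrt n\int\hat k_w\,d\hat D$, term by term. Since $\hat D(0)=0$, Fubini's theorem gives (1).

While it is positive, the ratio $Y_j/\hat S_{j-}$ is unchanged by deaths and decreased by censoring in group $j$. So $\hat\psi$ is nonincreasing. For modest $w$ all three factors of $\hat k_w$ are nonnegative and nonincreasing, and thus $\hat\nu_w\ge0$. ∎

We also need the population version. Put $D=(F_1-F_2)/S$ and $k_w=a_w(F)\psi$. Differentiation gives $SD'=(qS_1+pS_2)(\lambda_1-\lambda_2)$, and $\psi(qS_1+pS_2)=g$. Therefore
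$$S\psi\,dD=g(\lambda_1-\lambda_2)\,dt,\qquad \mu(w)=\lim_{u\to\infty}\Big\{k_w(u)D(u)+\int_0^uD\,d(-k_w)\Big\}.\tag{5}$$

### A.3 Proof of Theorem 2

Theorem 1 gives (i) ⇒ (ii).

**(i) ⇒ (iii).** For integers $i,j\ge0$ and $\theta\in(0,1]$, let $B$ be binomial with parameters $i$ and $\theta$. With $0/0=0$, put
$$\pi(i,j,\theta)=E\frac{B}{B+j},\qquad v(i,j,\theta)=i-(i+j)\,\pi(i,j,\theta).$$
For $i,j\ge1$ we have
$$\theta\,\partial_\theta\pi(i,j,\theta)=i\{\pi(i,j,\theta)-\pi(i-1,j,\theta)\}=j\{\pi(i,j-1,\theta)-\pi(i,j,\theta)\},$$
because all three expressions equal $E[jB/\{(B+j)(B+j-1)\};\,B\ge1]$. Furthermore, $v(i,0,\theta)=i\,P(B=0)$, and for $j\ge1$
$$v(i,j,\theta)=E\frac{j(i-B)}{B+j}=\frac{1-\theta}{\theta}\,E\Big[\frac{jB}{B+j-1};\,B\ge1\Big].$$
The first form shows that $v$ is nonnegative and nondecreasing in $j\ge0$. The second shows that it is nondecreasing in $i$ when $j\ge1$.

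Now let $\theta(t)=S_2(t)/S_1(t)\le1$ and $I_j(t)=Y_j(t+)$, and stop all processes at $\hat\tau$. Define
$$U=\int_0^\cdot\frac{\hat q\,dN_1-\hat p\,dN_2}{\hat S},\qquad R=\frac{I_1+I_2}{\hat S}\le n,$$
$$V=\frac{v(I_1,I_2,\theta)}{\hat S}=R\Big\{\frac{I_1}{I_1+I_2}-\pi(I_1,I_2,\theta)\Big\}.$$
Then $V\ge0$ and $V(0)=0$. The process $L=R_-\,\theta\,\partial_\theta\pi(Y_1,Y_2,\theta)$ is bounded and predictable. The sum $U+V$ changes in three ways.

- At a death, $R$ is unchanged and $\Delta U=-R\,\Delta\{I_1/(I_1+I_2)\}$. So $U+V$ jumps by $L/Y_1$ for a death in group 1 and by $-L/Y_2$ for a death in group 2.
- Between observations, $\theta'=\theta(\lambda_1-\lambda_2)$, so $U+V$ has derivative $-L(\lambda_1-\lambda_2)$.
- At a censoring time, $U$ and $\hat S$ are unchanged, and $v$ does not increase.

Hence $d(U+V)\le L\,(dM_1/Y_1-dM_2/Y_2)$.

The process $b=a_w(\hat F_-)(1-1/Y)\mathbf 1\{Y_1Y_2>0\}$ is left-continuous, adapted, nonnegative and nonincreasing. By Fubini's theorem, $\int b\,dV=\int V\,d(-b)\ge0$. Consequently
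$$\sqrt n\,T_n(w)=\int b\,dU\le\int bL\Big(\frac{dM_1}{Y_1}-\frac{dM_2}{Y_2}\Big),$$
and the right-hand side has mean zero.

**Necessity of (i).** Let $\mathcal E$ be the set of Lipschitz functions $\eta$ on $[0,1]$ with $\eta(0)=0$ and $\eta>0$ on $(0,1)$. For small $|\varepsilon|$,
$$F_1(t)=t+\varepsilon\kappa_2(1-t)\eta(t),\qquad F_2(t)=t-\varepsilon\kappa_1(1-t)\eta(t)$$
are strictly increasing distribution functions on $[0,1]$. Let all censoring occur after time 1. Then $F(t)=t$, $\psi=\kappa_1\kappa_2$ and $D=\varepsilon\eta$. Since $a_w(1)=0$, (5) gives
$$\mu(w)=\varepsilon\kappa_1\kappa_2\int_0^1\eta\,d(-a_w).\tag{6}$$
The signed measure $d(-a_w)$ has no atoms. By approximation, the integral in (6) is therefore nonnegative for all $\eta\in\mathcal E$ if and only if $w$ is modest.

So if $w$ is not modest, a suitable $\eta$ and $\varepsilon<0$ give a design in $H_\le$ with $\mu(w)>0$. As $|T_n(w)|\le\sqrt n\|w\|$, bounded convergence shows that (iii) fails.

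For (ii), take this design with $n_1=n_2$ and set $T_{j,i}=F_j^{-1}(U_i)$, using the same uniform variables $U_i$ in both groups. Almost surely there are no ties and $\hat F_1\le\hat F_2$. The Glivenko–Cantelli theorem, applied in each group, still gives $T_n(w)/\sqrt n\to\mu(w)>0$. Thus (ii) fails. ∎

### A.4 Proof of Theorem 3

We prove the theorem for any regular sequence $P_n\to P$ in $H_\le$, with $\mu$, $J$ and the matrices taken from $P$. For modest $w$ both terms of $\mu(w)$ in (5) are nonpositive, so $\mu(w)\le0$.

**Lemma 2.** *Let $P\in H_\le$, and let $w$ be modest with $\mu(w)=0$. Put $\zeta=\sup\{t:k_w(t)>0\}$, and call the components of $\{t<\zeta:D(t)<0\}$ excursions.*

*(a) $D=0$ almost everywhere for $d(-k_w)$. On each excursion, $a_w(F)$, $c_1$ and $c_2$ are constant.*

*(b) On $[0,\zeta)$ we have $y=(c_1+c_2)S$. In particular, $S_2\le S\le S_1$ there.*

*(c) $k_w(u)\to0$ as $u\to\infty$, every excursion ends before $\zeta$, and $k_w(u)D(u)=0$ for arbitrarily large $u$.*

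*Proof.* By (5), $\int D\,d(-k_w)=0$ and $k_w(u)D(u)\to0$. So $k_w$ is a positive constant on each excursion. Its factors $a_w(F)$ and $\psi$ are nonincreasing, so both are constant there. Since $1/\psi=1/c_1+1/c_2$, this proves (a).

Put $h=c_1/(c_1+c_2)$. The functions $y/S$ and $c_1+c_2$ both start at 1. Their logarithmic derivatives are $-(p\gamma_1+q\gamma_2)$ and $-(h\gamma_1+(1-h)\gamma_2)$. These agree where $D=0$, since then $p=h$, and they vanish almost everywhere on the excursions. Hence $y=(c_1+c_2)S$, that is, $S=hS_1+(1-h)S_2$. This proves (b).

Suppose $k_w(\infty)>0$. Then $c_1$, $c_2$ and $S$ stay away from zero. As $y_1y_2\to0$ and $S_1\ge S$, we get $S_2\to0$. Thus $|D|\ge1-S_2/S\to1$, which contradicts $k_wD\to0$. So $k_w(\zeta-)=0$, whether or not $\zeta$ is finite. An excursion cannot reach $\zeta$, because $k_w$ is a positive constant on it. The last claim follows. ∎

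Apply Lemma 2 to $w_J=\sum_{r\in J}w_r$. For $r\in J$ write $a_r=a_{w_r}(F)$ and $k_r=k_{w_r}$. Each $a_r$ is constant on every excursion and vanishes from $\zeta$ on.

**Proof of (a).** We show that, for $r,s\in J$,
$$\Gamma_{rs}=\int k_rk_s\Big(\frac{\lambda_1}{y_1}+\frac{\lambda_2}{y_2}\Big)dt=2\Sigma_{rs}-\Omega_{rs}.\tag{7}$$
On $\{t<\zeta:D(t)=0\}$ we have $S_1=S_2=S$, $g=\psi S$, and $\lambda_1=\lambda_2$ almost everywhere. All three integrands there equal $(w_rw_s)(F)\,\psi S\lambda_1$.

On an excursion, $y_j\lambda_j\,dt=-dy_j$ and $(w_rw_s)(F)=a_ra_s/S^2=a_ra_s(c_1+c_2)^2/y^2$. Also
$$-\frac{\partial}{\partial y_1}\frac{y_1y_2}{y^3}=\frac{2pq-q^2}{y^2},\qquad-\frac{\partial}{\partial y_2}\frac{y_1y_2}{y^3}=\frac{2pq-p^2}{y^2}.$$
So the three integrands in (7) are $a_ra_s$ times the derivatives of
$$\frac\psi S,\qquad \psi^2\Big(\frac1{y_1}+\frac1{y_2}\Big),\qquad (c_1+c_2)^2\,\frac{y_1y_2}{y^3},$$
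respectively. At both ends of the excursion $y_j=c_jS$, and these three functions coincide. Summing over the excursions proves (7).

For part (b) we need a tail bound that is uniform in the design. Let $T_n(w;u)$ be the statistic with its integral restricted to $[0,u]$.

**Lemma 3.** *For any design with $\kappa=n_1/n$, put $\tilde a=\min\{a_w(\hat F_-),2\|w\|S\}$. With an absolute constant $C$,*
$$E\Big|T_n(w)-T_n(w;u)-\sqrt n\int_u^\infty\tilde a\,\psi\,dD\Big|\le C\|w\|(1+u)e^{-u/4}.$$

*Proof.* The difference $T_n(w)-T_n(w;u)$ is the sum of a martingale term and
$$n^{-1/2}\int_u^\infty w(\hat F_-)K(\lambda_1-\lambda_2)\,dt.$$
By (3), the martingale term has second moment at most $2\|w\|^2e^{-u/2}$. By (5), $\tilde a\psi\,dD=(\tilde a/S)\,g(\lambda_1-\lambda_2)\,dt$. Also
$$|\tilde a/S-w(\hat F_-)|\le\|w\|\min(|\hat S_-/S-1|,2).$$
Since $g/\sqrt y\le\sqrt g\le e^{-t/4}$, it remains to show that, at each time $t$,
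$$E|K-ng|\le2\sqrt{n\min(y_1,y_2)},\qquad E\min(|\hat S/S-1|,2)\le\frac{C(1+t)}{\sqrt{ny}}.\tag{8}$$

For the first bound, suppose $y_2\le y_1$. Replacing $Y_2$ by $ny_2$ changes $K$ by at most $|Y_2-ny_2|$. Then replacing $Y_1$ by $ny_1$ changes it by at most $(y_2/y_1)|Y_1-ny_1|$. Each change has mean at most $\sqrt{ny_2}$.

For the second bound, we may assume $\ell=ny(t)\ge4$. By Chebyshev's inequality, $P(Y(t)<\ell/2)\le4/\ell$. On the complementary event,
$$0\le-\log\hat S(t)-\int_0^t\frac{dN}Y\le\sum_{i\ge\ell/2}i^{-2}\le\frac C\ell$$
and
$$\int_0^t\frac{dN}Y+\log S(t)=\int_0^t\frac{\mathbf 1\{Y\ge\ell/2\}}{Y}\,d(M_1+M_2)+\int_0^t(\hat p-p)(\lambda_1-\lambda_2)\,ds.$$
The first integral on the right has second moment at most $2t/\ell$. In the second, $|\hat p-p|\le(|Y_1-ny_1|+|Y_2-ny_2|)/(ny)$, and this bound has mean at most $2/\sqrt\ell$. Now use $\min(|e^x-1|,2)\le2|x|$. ∎

**Proof of (b).** Fix $u$ with $k_{w_J}(u)D(u)=0$. We may work on the event $\{\hat\tau>u\}$, whose probability tends to one. For $r\in J$, let $\hat\nu_r^u$ and $\nu_r^u$ be the measures on $[0,u]$ that give $[t,u]$ the masses $\hat k_{w_r}(t)$ and $k_r(t)$. Put
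$$X_n=\sqrt n\,\{(\hat F_1-F_{1,n})-(\hat F_2-F_{2,n})\}/\hat S.$$
As in Theorem 1,
$$T_n(w_r;u)=\int X_n\,d\hat\nu_r^u+\sqrt n\int\frac{F_{1,n}-F_{2,n}}{\hat S}\,d\hat\nu_r^u.\tag{9}$$
The last integrand is nonpositive, so keeping only the atom at $u$ gives an upper bound.

For the tail, $\tilde a\psi_n$ is nonincreasing and $D_n\le0$. Integration by parts therefore gives
$$\int_u^\infty\tilde a\,\psi_n\,dD_n\le-a_{w_r}(\hat F(u-))\,\psi_n(u)D_n(u).$$
With Lemma 3 we obtain
$$T_n(w_r)\le\int X_n\,d\hat\nu_r^u+\varepsilon_{n,r}+R_{n,r},\qquad E|R_{n,r}|\le C\|w_r\|(1+u)e^{-u/4},\tag{10}$$
where, with all functions evaluated at $u$,
$$\varepsilon_{n,r}=a_{w_r}(\hat F_-)(F_{1,n}-F_{2,n})\cdot\sqrt n\Big\{\frac{(1-1/Y)\hat\psi}{\hat S}-\frac{\psi_n}{S_n}\Big\}.$$
The first factor tends to zero in probability by the choice of $u$. The second is bounded in probability, by (8) and the $\sqrt n$-consistency of $Y_j(u)/n$ and $\hat S_j(u)$. Hence $\varepsilon_{n,r}\to0$ in probability.

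We now use the Duhamel equation
$$\hat F_j-F_{j,n}=S_{j,n}\int_0^\cdot\frac{\hat S_{j-}}{S_{j,n}}\,\frac{dM_j}{Y_j}$$
and Rebolledo's central limit theorem (Andersen et al., 1993, Sections II.5 and IV.3). After multiplication by $\sqrt n$, the martingale integrals have jumps of order $n^{-1/2}$ on $[0,u]$, and their predictable variations converge to $\int_0^\cdot\lambda_j/y_j\,dt$. Thus $X_n$ converges weakly to $(S_1W_1-S_2W_2)/S$, where $W_1,W_2$ are independent continuous Gaussian martingales with these variance functions.

Also $\hat\nu_r^u\to\nu_r^u$ weakly in probability. By Lemma 2 and the choice of $u$, the measure $\nu_r^u$ is carried by $\{S_1=S_2=S\}$. Jointly for $r\in J$, therefore,
$$\int X_n\,d\hat\nu_r^u\ \xrightarrow{d}\ \int(W_1-W_2)\,d\nu_r^u=\int_0^uk_r\,d(W_1-W_2).$$
By (7), the covariance of this limit tends to $\Gamma_J$ as $u\to\infty$. Let $u=u_n\to\infty$ sufficiently slowly through the values supplied by Lemma 2(c). The right-hand sides of (10) then define $\mathbf Z_n$. On the negligible event $\{\hat\tau\le u_n\}$ take $\mathbf Z_n=\mathbf T_{n,J}$. ∎

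### A.5 Proof of Theorem 4

By Lemma 1, the critical value of $\phi_n^\xi$ converges to a finite positive constant. For $w=\beta^T\mathbf w\in\mathcal C$ we have
$$Q_n\ge\max\{T_n(w),0\}^2/(\beta^T\hat\Sigma_n\beta).\tag{11}$$
So the rejection probability tends to one if $\mu(w)>0$ for some $w\in\mathcal C$. It tends to zero if $\mu(w_r)<0$ for all $r$.

(a) If some $w\in\mathcal C$ is not modest, use the design constructed after (6). If all weights are modest, either $J$ is empty, or Theorem 3 gives $\liminf P(Q_n=0)\ge P(\mathbf Z<0)>0$ for $\mathbf Z\sim N(\mathbf 0,\Gamma_J)$. In neither case does the rejection probability tend to one.

(b) Let $w\in\mathcal C$ be modest, and apply Theorem 3 to $w$ with the groups interchanged. Either $\mu(w)>0$, or $T_n(w)$ is bounded below by a sequence with a nondegenerate normal limit. By (11), the power stays away from zero.

Conversely, suppose no weight in $\mathcal C$ is modest. Consider the convex cone of vectors $(\int\eta\,d(-a_{w_r}))_{r\le m}$ with $\eta\in\mathcal E$. If it missed the open negative orthant, separation would give $\beta\ge0$, $\beta\ne0$, with $\int\eta\,d(-a_{\beta^T\mathbf w})\ge0$ for all $\eta\in\mathcal E$. Then $\beta^T\mathbf w$ would be modest. So some $\eta$ makes all $m$ integrals negative, and (6) with $\varepsilon>0$ gives the required design.

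(c) On a component of $\{D>0\}$ the function $D$ is not constant, so neither is $F$. Hence $d(-k_w)$ gives that component positive mass, and (5) yields $\mu(w)>0$. ∎

### A.6 Proof of Theorem 5

If $w$ is not modest, the design constructed after (6) has $\mu(w)>0$, and both sizes are 1. Now let $w$ be modest.

**Upper bound.** Let $P_n\to P$ be regular and in $H_\le$. If $\mu(w)<0$, both rejection probabilities tend to zero, so suppose $\mu(w)=0$. By Lemma 1, the two tests compare $T_n(w)$ with thresholds that converge to $z_{1-\alpha}\sqrt\Sigma$ and $z_{1-\alpha}\sqrt\Omega$. By Theorem 3(b), the upper limits of their rejection probabilities are at most
$$1-\Phi\big(z_{1-\alpha}\sqrt{\Sigma/\Gamma}\big)\qquad\text{and}\qquad1-\Phi\big(z_{1-\alpha}\sqrt{\Omega/\Gamma}\big).\tag{12}$$
Since $\Gamma-\Omega=2(\Gamma-\Sigma)$ by Theorem 3(a), it suffices to prove $\Gamma-\Sigma\le\rho(w)\Gamma/2$.

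We have $y_1dA_1+y_2dA_2=(y/S)\,dF$. Lemma 2(b) gives $pq\,y/S=\psi S_1S_2/S^2$ on $[0,\zeta)$. Thus
$$\Gamma-\Sigma=\int w^2(F)\,\psi\,\Big(1-\frac{S_1S_2}{S^2}\Big)dF,\tag{13}$$
and only the excursions contribute.

Let $F$ run from $x$ to $x'$ on an excursion. There $S_1\ge S$ and $S_2\ge1-x'$, while $\psi$ and $a_w(F)$ are constant. The contribution of this excursion is therefore at most
$$\psi\int_x^{x'}w^2(s)\Big(1-\frac{1-x'}{1-s}\Big)ds=\frac\psi2\cdot\frac{x'-x}{1-x}\int_x^{x'}w^2(s)\,ds.\tag{14}$$
The equality follows on taking $1/(1-s)$ as the variable of integration.

For each level $\ell\in(0,\psi(0))$, the set $\{\psi>\ell\}$ is an interval $[0,t_\ell)$. It contains each excursion entirely or not at all. By (2), the sum of $\frac{x'-x}{1-x}\int_x^{x'}w^2$ over the excursions in it is at most $\rho(w)\int_0^{F(t_\ell)}w^2$. Integrating over $\ell$ gives $\Gamma-\Sigma\le\rho(w)\Gamma/2$.

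**Lower bound.** If $\rho(w)=0$, any fixed design in $H_=$ gives the limit $\alpha$. Otherwise fix a family of intervals as in (2). After an arbitrarily small shrinkage, we may assume that they are disjoint and that $a_w$ is constant on a neighbourhood of each.

Define a design on the original time scale as follows.

- On $[0,x_l']$ and outside the intervals, $F_1(t)=F_2(t)=t$.
- On $[x_i,x_i']$, the function $F_2$ rises linearly from $x_i$ to $x_i'$ during the first half, and $F_1$ does so during the second half.
- There are no deaths in $(x_l',2]$, and all censoring times are uniform on $[1,2]$.

This design lies in $H_\le$. On $[0,1]$ it has $F=\kappa_1F_1+\kappa_2F_2$ and $\psi=\kappa_1\kappa_2$. Hence $\mu(w)=0$ and $\Gamma=\kappa_1\kappa_2\int_0^{x_l'}w^2$.

Use (9) with $u=x_l'$, so that $T_n(w)=T_n(w;u)$. With probability tending to one, $\hat\psi$ and $a_w(\hat F_-)$ are constant on each interval. The mass that $\hat\nu^u$ gives to $\{F_1\ne F_2\}$ then comes only from the factor $1-1/Y$ and is $O_P(1/n)$. So the second term of (9) is negligible, and $T_n(w)\to N(0,\Gamma)$ in distribution. The rejection probabilities therefore converge to the values in (12).

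Finally let $\kappa\to1$ in (13). Then $S\to S_1$ and $dF\to dF_1$. On the part of $[x_i,x_i']$ that carries $dF_1$, we have $S_2=1-x_i'$. So (14) is attained in the limit, and $(\Gamma-\Sigma)/\Gamma$ tends to half the ratio in (2). Taking the supremum over all families completes the proof. ∎

### A.7 Proof of Theorem 6

Let $P_n\to P$ be regular and in $H_\le$. If $J$ is empty, then $Q_n=0$ with probability tending to one. Otherwise Lemma 1, (4) and Theorem 3 give, with probability tending to one,
$$Q_n=f(\mathbf T_{n,J},\hat\Sigma_{n,J})\le f(\mathbf Z_n,\hat\Sigma_{n,J})\ \xrightarrow{d}\ f(\mathbf Z,\Sigma_J),\qquad \mathbf Z\sim N(\mathbf 0,\Gamma_J).\tag{15}$$

(a) On each $[0,u]$, the integral defining $\hat\Gamma_n$ converges to that defining $\Gamma$, and its individual terms are uniformly $O_P(1/n)$. For $r\in J$ and $x\ge\hat F(u)$, modesty gives
$$w_r(x)\le\min\{a_{w_r}(\hat F(u))/(1-x),\ \|w_r\|\}.$$
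This bound is nondecreasing in $x$, so a left Riemann sum of its square is at most the integral. As $\hat\psi$ is nonincreasing, we obtain
$$\int_{(u,\infty)}w_r^2(\hat F_-)\,\hat\psi\,d\hat F\le2\|w_r\|\,a_{w_r}(\hat F(u))\,\hat\psi(u).$$
The right-hand side converges in probability to $2\|w_r\|k_r(u)$, which tends to zero as $u\to\infty$ by Lemma 2(c).

Thus $\hat\Gamma_{n,J}\to\Gamma_J$, and the largest coefficient in $\mathbf T_{n,J}^*$ tends to zero, both in probability. By Lindeberg's theorem, the conditional law of $\mathbf T_{n,J}^*$ converges to $N(\mathbf 0,\Gamma_J)$.

By (4), the critical value of $\phi_n^*$ is at least the conditional $(1-\alpha)$-quantile of $f(\mathbf T^*_{n,J},\hat\Sigma_{n,J})$. That quantile converges to the $(1-\alpha)$-quantile of $f(\mathbf Z,\Sigma_J)$. With (15), this gives $\limsup E_{P_n}(\phi_n^*)\le\alpha$.

For a fixed design in $H_=$ we have $J=\{1,\dots,m\}$ and $\Gamma=\Sigma=\Omega$. Moreover $\mathbf T_n\to N(\mathbf 0,\Sigma)$ in distribution (Gill, 1980). So the value $\alpha$ is attained.

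(b) On an excursion $F$ is not constant, while $a_{w_r}(F)$ is a positive constant for some $r\in J$. Strictly modest weights therefore admit no excursions, and the proof of (7) gives $\Omega_J=\Sigma_J=\Gamma_J$. By Lemma 1, the argument for (a) now applies to $\phi_n^\xi$.

(c) Under a fixed design in $H_=$, both critical values converge to the same positive constant. This constant is a continuity point of the limit law of $Q_n$. Hence $P(\phi_n^*\ne\phi_n^\xi)\to0$, and contiguity preserves this convergence.

Finally, $\hat\psi\le1/4$, so $\hat\Gamma_n$ is bounded. The critical value of $\phi_n^*$ is thus bounded in probability under every fixed design, and consistency follows from (11). ∎
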